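# Karhunen–Loève Projections of Brownian Motion Are Asymptotically Optimal in $L_q$, $1\le q<2$, Except in Dimension One

Claude

*Autonomous unpublished manuscript*

A Gaussian field on a bounded domain in $R^d$ is to be recovered in $L_q$ from $n$ linear functionals. For $q=2$ the best functionals are the leading Karhunen–Loève coefficients. We study $1\le q<2$ for fields with stationary increments whose spectral density is asymptotic to a positive homogeneous function. The minimal error is asymptotic to a constant $\kappa_q$ times the Karhunen–Loève error, and $\kappa_q=1$ for some $q<2$ if and only if an explicit integral, the Lindhard function of the spectrum, is bounded. On the line, $\kappa_q<1$ for every $q<2$; for Brownian motion, $1-\kappa_q=\exp(-(16+o(1))/(2-q))$ as $q\uparrow2$. For isotropic fields in dimension $d\ge2$, $\kappa_q=1$ when $q\ge 2-1/18$. This extends to all $q\ge1$ when the smoothness is at most $\max(1/2,\sqrt d/4)$, which includes Lévy's Brownian motion.

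## BACKGROUND AND SETTING

Micchelli [9] established two facts about estimation on the average. For given linear information, an orthogonal projection is an optimal algorithm under very general error criteria. When the error is measured in a Hilbert norm, the optimal information comes from the singular value decomposition. He closed by asking for average widths in other cases.

For a Gaussian field the singular value decomposition is the Karhunen–Loève expansion. We ask whether it remains the optimal information when the error is measured in $L_q$. The answer depends on the dimension of the domain.

Put $dm=(2\pi)^{-d}d\xi$. Let $H$ be the real space $L_2(R^d)$, identified by the Fourier transform with the functions $u\in L_2(m)$ such that $u(-\xi)=\overline{u(\xi)}$. The translate of $u$ by $t$ is $u_t=e^{it\cdot\xi}u$.

Fix $\nu>0$ and an even, positive, continuous function $\lambda$ on $R^d\setminus\{0\}$, homogeneous of degree $-d-2\nu$. Let $0\le r<\nu+1$ be an integer. Let $f\ge0$ be even, with $|\xi|^{2r}f$ locally integrable and $f/\lambda\to1$ at infinity. Throughout, $X$ is the centered Gaussian field with covariance $(x_s,x_t)$, where

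$$x_t(\xi)=\Big(e^{it\cdot\xi}-\sum_{0\le j<r}\frac{(it\cdot\xi)^j}{j!}\Big)\sqrt{f(\xi)}.$$

This covers Matérn fields of smoothness $\nu$, fractional Brownian motion of index $\nu$, and integrated Wiener processes. Lévy's Brownian motion has $\nu=1/2$. We call $X$ *isotropic* if $\lambda$ is radial.

Let $D$ be a bounded open set of volume one whose boundary has measure zero. For $1\le q<\infty$, let $e_n(q)$ be the infimum of $(E\int_D|X-\widetilde X|^q)^{1/q}$ over all estimates $\widetilde X$ that are measurable functions of $n$ linear functionals of $X$. Given the data, $X(t)$ is normal and symmetric about its orthogonal projection. Hence

$$e_n(q)=\gamma_qA_n^{1/q},\qquad A_n=\inf_{V\subset H,\ \dim V\le n}\int_D\operatorname{dist}(x_t,V)^q\,dt, \tag{1}$$

where $\gamma_q$ is the $L_q$ norm of a standard normal variable. Choosing the $n$ functionals adaptively does not help [13, Chap. 6]. The number $e_n(q)$ is the average linear width of $X$. Also, $A_n^{1/q}$ is an average width in Hilbert space in the sense of [9], for a measure that is not unitarily invariant and an exponent that may be less than two.

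Let $B=\{\lambda>1\}$ and $\Omega(p)=\{\xi\in B:\xi+p\notin B\}$. A star denotes evaluation at $\xi+p$. The decisive quantity is

$$\chi=\sup_p\ \frac{2}{\int_{B^c}\lambda\,dm}\int_{\Omega(p)}\frac{dm}{1/\lambda^*-1/\lambda}. \tag{2}$$

We show that $e_n(q)\sim\kappa_q\gamma_qe_n(2)$ for a constant $0<\kappa_q\le1$ (Theorem 1). For $q\le2$, the first $n$ Karhunen–Loève coefficients on $D$ give an error asymptotic to $\gamma_qe_n(2)$ (Corollary 1). They are therefore asymptotically optimal exactly when $\kappa_q=1$. The main results are these.

- We have $\kappa_q=1$ for some $q<2$ if and only if $\chi<\infty$ (Theorem 2).
- If $d=1$, then $\kappa_q<1$ for every $q<2$. We find the exact exponential rate at which the gain vanishes as $q\uparrow2$ (Theorem 3).
- If $d\ge2$ and $X$ is isotropic, then $\kappa_q=1$ for $q\ge2-1/18$. If also $\nu\le\max(1/2,\sqrt d/4)$, then $\kappa_q=1$ for all $q\ge1$ (Theorem 4).

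The case $q=2$ is classical eigenvalue asymptotics [14], and the case $q>2$ is easy. For $q<2$, the results known to us for such fields give only the order of $e_n(q)$; see [3, 8, 11]. Exact values are known for diagonal Gaussian measures on sequence spaces, where truncation is optimal for $q\le2$ [7].

Our methods come from the theory of the Fermi gas, where the integral in (2) is called the Lindhard function. The improvement on the line uses the mechanism of the Peierls instability [5, 10]. The lower bounds follow Frank, Lewin, Lieb, and Seiringer [4] in separating the diagonal and off-diagonal blocks of a projection. The diagonal blocks are treated by Rumin's decomposition into spectral layers [12], combined with a one dimensional estimate of the kind used in [2]. The inequality of [4] does not apply directly, since our density is weighted by the spectrum and the case $q=1$ depends on the constants. We prove the inequalities we need.

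## OPTIMAL INFORMATION: THE LIMIT PROBLEM

THEOREM 1. *For $1\le q<\infty$ there is $\kappa_q\in(0,1]$, depending only on $q$ and $\lambda$, such that*

$$e_n(q)\sim\kappa_q\,\gamma_q\Big(\frac{d\,m(B)}{2\nu}\Big)^{1/2}\Big(\frac{m(B)}n\Big)^{\nu/d}.$$

*It is nondecreasing in $q$, and $\kappa_q=1$ for $q\ge2$.*

Put

$$\theta=\frac{2\nu}{d+2\nu},\qquad n_0=\frac{2\nu}d,\qquad \mu=\frac{q\nu}d.$$

Multiplying $X$ by a constant affects neither the theorem nor $\chi$. We therefore assume from now on that $m(B)=n_0$. By homogeneity,

$$m\{\lambda>s\}=n_0s^{\theta-1},\qquad\int_{B^c}\lambda\,dm=1. \tag{3}$$

Call a bounded operator $W$ on $H$ *periodic* if it commutes with the translations in $\ell Z^d$ for some $\ell>0$. We use the standard fiber description; see [1]. On each coset of $\Gamma=(2\pi/\ell)Z^d$, the operator acts by a matrix $W(\eta,\xi)$, and a projection acts by projections. The periodic function $t\mapsto(Wu_t,v_t)$ has the Fourier coefficients

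$$\int W(\xi+p,\xi)\,u(\xi)\,\overline{v(\xi+p)}\,dm,\qquad p\in\Gamma. \tag{4}$$

The *mean dimension* of a periodic orthogonal projection $Q$ is $N(Q)=\int Q(\xi,\xi)\,dm$. We always assume it finite. If the range of $Q$ is generated by the lattice translates of $n$ functions, its fibers have rank at most $n$, so $N(Q)\le n\ell^{-d}$.

If $C$ is a finite union of period cells and $1_C$ acts in the space variable, then $\operatorname{tr}(Q1_CQ)=|C|N(Q)$. Indeed, by Parseval's identity, the fibers of an orthonormal basis on one cell are $\ell^{d/2}$ times an orthonormal basis of $\ell_2(\Gamma)$.

Write $\langle\cdot\rangle$ for the mean of a periodic function. For an even integrable $w\ge0$, put $k=\sqrt w$, $P=1-Q$, and

$$\rho(t)=\|Pk_t\|^2,\qquad J(Q)=\frac2q\langle\rho^{q/2}\rangle+N(Q),\qquad g(w)=\inf_QJ(Q).$$

*Proof of Theorem 1.* For a bounded measurable set $T$, let

$$F_w(T)=\inf_V\Big\{\frac2q\int_T\operatorname{dist}(k_t,V)^q\,dt+\dim V\Big\}.$$

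As a function of $T$, this is monotone, subadditive, translation invariant, and at most a constant times $|T|$. It is also monotone in $w$, as one sees by applying a contractive multiplier. We first show that

$$L^{-d}F_w(LD)\to g(w)\qquad(L\to\infty). \tag{5}$$

For a cube $C$ we have $F_w(C)\ge g(w)|C|$, since the lattice translates of a competing space $V$ generate a periodic projection.

Conversely, fix $Q$, and let $C$ be a large cube made of period cells. As in Landau's method [6], let $V$ be spanned by the eigenvectors of $Q1_CQ$ with eigenvalue above $1-\delta$. Then $\dim V\le|C|N(Q)/(1-\delta)$ and

$$\operatorname{dist}(k_t,V)^2\le\rho(t)+\delta^{-1}\|1_{C^c}Qk_t\|^2 .$$

By periodicity and compactness, the last term is uniformly small when $t\in C$ is far from $\partial C$. All distances are bounded by $\|k\|$. Hence $\inf_CF_w(C)/|C|=g(w)$.

Tiling now gives $\limsup L^{-d}F_w(LT)\le g(w)|T|$ for every Jordan measurable $T$. Apply this to $D$ and to $C\setminus D$, where $C\supset D$ is a cube. Since

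$$g(w)|LC|\le F_w(LD)+F_w(L(C\setminus D)),$$

we obtain (5).

Next let $\Phi(L)=\min_n\{\frac2qL^{d+q\nu}A_n+n\}$. By a change of scale, $\Phi(L)$ is given by the formula for $F_w(LD)$ with $k_t$ replaced by the vector $x_t$ built from $f_L(\xi)=L^{d+2\nu}f(L\xi)$. Fix $\delta>0$ and put $w_\delta=\lambda1_{|\xi|>\delta}$.

On $|\xi|>\delta$, we have $f_L/\lambda\to1$ uniformly, and the polynomial terms of $x_t$ lie in a space of bounded dimension.

On $|\xi|\le\delta$, replace $e^{it\cdot\xi}$ by its Taylor polynomial of degree below $j=\lceil e^2\delta L\sup_D|t|\rceil$. For large $L$ and $t\in LD$, the remainder is at most $(|\xi|/\delta)^re^{-j}$. Since $\int_{|\xi|\le\delta}|\xi|^{2r}f_L\,dm$ grows at most polynomially, this part of $x_t$ lies within $o(1)$ of a space of dimension at most $j^d$.

By (5), all limit points of $L^{-d}\Phi(L)$ therefore lie between $g(w_\delta)$ and $g(w_\delta)+O(\delta^d)$. Thus

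$$L^{-d}\Phi(L)\to g:=\lim_{\delta\to0}g(w_\delta),\qquad\text{and}\qquad g\ge g(w)\quad\text{for integrable }w\le\lambda. \tag{6}$$

The last inequality follows from monotonicity and $\int_{|\xi|\le\delta}w\,dm\to0$.

Multiplication by $1_B$ in frequency shows that $g\le2/q+n_0$. By (4),

$$\langle\rho\rangle+N(Q)\ge\int\min(w,1)\,dm .$$

Since $\rho\le\|k\|^2$, this implies $g>0$. It also gives $g=1+n_0$ when $q=2$. Define $\kappa_q\in(0,1]$ by

$$g=(2/q+n_0)\,\kappa_q^{q/(1+\mu)}.$$

Put $b_n=A_n(n/n_0)^\mu$ and $y=n/(n_0L^d)$. The term with index $n\ge1$ in $L^{-d}\Phi(L)$ is $\frac2qb_ny^{-\mu}+n_0y$. The function $\frac2q\kappa_q^qy^{-\mu}+n_0y$ has minimum $g$, attained at a single point $y_0$. Choosing $L$ so that $y=y_0$ gives $\liminf b_n\ge\kappa_q^q$.

In particular every $A_n$ is positive, so the minimizing index $n(L)$ tends to infinity. By (6) and the uniqueness of $y_0$, it satisfies $n(L)\sim y_0n_0L^d$ and $b_{n(L)}\to\kappa_q^q$. Since $A_n$ is nonincreasing, $b_n\to\kappa_q^q$. This is the asserted asymptotic formula. Finally, $\kappa_q$ is nondecreasing by (1) and Hölder's inequality, and $\kappa_2=1$. ∎

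From now on $1\le q<2$. Put $z=1-q/2$ and

$$h(\rho)=\rho-1-\frac2q(\rho^{q/2}-1),\qquad \mathcal E=\langle\rho\rangle+N(Q)-1-n_0 .$$

Then $h(1)=h'(1)=0$, $h''(\rho)=z\rho^{-1-z}$, and

$$J(Q)=2/q+n_0+\mathcal E-\langle h(\rho)\rangle. \tag{7}$$

Here $\mathcal E$ is the loss in the $L_2$ problem, and $\langle h(\rho)\rangle$ is the gain from distributing the error unevenly. Let $\Delta_q=2/q+n_0-g$. It lies between two positive multiples of $1-\kappa_q$, uniformly for $1\le q<2$.

## BETTER INFORMATION: PAIRING FREQUENCIES

LEMMA 1. *Let $p$ be a real multiple of an integer vector. Let $E\subset R^d\setminus\{0\}$ be a nonempty compact set on which $\lambda>1>\lambda^*$, such that neither $E$ nor $E+p$ meets its own negative. Put*

$$a=\frac{\sqrt{\lambda\lambda^*}}{\lambda-\lambda^*},\qquad\chi_E=2\int_E\frac{\lambda\lambda^*}{\lambda-\lambda^*}\,dm .$$

*If $0<\delta<1$ and $\tau=\delta/(1+3\chi_E+\max_Ea)$, then*

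$$\Delta_q\ge\tau^2\chi_E\Big(\frac{1-\delta}{1+\delta}\,z\chi_E-1\Big).$$

*Proof.* Define $\vartheta\in[0,\pi/2]$ on $E$ by $\sin\vartheta=\tau a\le\delta$. On each pair of frequencies $(\xi,\xi+p)$ with $\xi\in E$, and on the pair $(-\xi,-\xi-p)$, let $P$ project onto the vector $(\sin\vartheta,\cos\vartheta)$. At all other frequencies let $P$ multiply by $1_{B^c}$.

The pairs are disjoint, so $Q=1-P$ is a periodic projection on $H$ with $N(Q)=n_0$. For all sufficiently small low frequency cutoffs in (6),

$$\rho(t)=1+\tau^2\chi_E+b\cos(p\cdot t),\qquad b=4\int_E\sqrt{\lambda\lambda^*}\,\sin\vartheta\cos\vartheta\,dm.$$

Here $2\sqrt{1-\delta^2}\,\tau\chi_E\le b\le2\tau\chi_E$. Hence $\mathcal E=\tau^2\chi_E$ and $\rho\le1+\delta$. The formula for $h''$ gives

$$\langle h(\rho)\rangle\ge \frac{z\,b^2}{4(1+\delta)^2}.$$

Now use (6) and (7). ∎

## MAIN POINT

For lower bounds we must control the fluctuations of $\rho$ by $\mathcal E$, for every periodic projection. By (6), we may first decrease the spectrum. Take

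$$w=\lambda\ \text{ on }B^c,\qquad w=\exp\frac{1-\lambda^{\theta-1}}{1-\theta}\ \text{ on }B.$$

Then $w\le\lambda$, and on $B$ we have $1<w<M:=e^{1/(1-\theta)}$. By (6) and (7),

$$\Delta_q\le\sup_Q\big(\langle h(\rho)\rangle-\mathcal E\big). \tag{8}$$

Put $\varepsilon=|1-1/w|$. The signs $-$ and $+$ will refer to $B$ and $B^c$. By (3), the images of $w\,dm$ under $\varepsilon$ on these two sets have the densities

$$\omega_-(s)=\frac{\theta}{(1-s)^2}\quad(0<s<1-1/M),\qquad\omega_+(s)=\frac\theta{(1+s)^{1+\theta}}\quad(s>0). \tag{9}$$

Fix $Q$. Suppressing $t$, let $v_-=1_Bk_t$ and $v_+=1_{B^c}k_t$, so that $\|v_-\|^2=\theta(M-1)$ and $\|v_+\|=1$. Let $v_\pm^s=1_{\varepsilon>s}v_\pm$, and put

$$W=1_BP1_B+1_{B^c}Q1_{B^c},\qquad\alpha_\pm=(Wv_\pm,v_\pm)^{1/2},\qquad c=(Pv_-,v_+).$$

Then $0\le W\le1$. With $\sigma=\sqrt\rho$, we have

$$\rho=1+\alpha_-^2-\alpha_+^2+2c,\qquad|c|\le\alpha_-, \tag{10}$$

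$$1-\alpha_+^2+c=(Pk_t,Pv_+)\le\sigma(1-\alpha_+^2)^{1/2}. \tag{11}$$

Since $w\varepsilon=|w-1|$, formula (4) gives

$$\mathcal E=\int w\varepsilon\,W(\xi,\xi)\,dm,\qquad\big\langle(Wv_\pm^s,v_\pm^s)\big\rangle=\int_{\varepsilon>s}|v_\pm|^2\,W(\xi,\xi)\,dm. \tag{12}$$

The second identity also holds for polynomials in $W$.

Because $P$ is a projection, $(W-W^2)(\xi,\xi)$ is the sum of $|P(\eta,\xi)|^2$ over those $\eta\in\xi+\Gamma$ that lie on the other side of $\partial B$. Hence, for $\psi\ge0$,

$$S(\psi):=\int\psi\,(W-W^2)(\xi,\xi)\,dm=\sum_{p\in\Gamma}\int_{\Omega(p)}(\psi+\psi^*)\,|P(\xi+p,\xi)|^2\,dm. \tag{13}$$

For $\eta\ge0$ define

$$\chi_\eta=\sup_p\ 2\int_{\Omega(p),\ \max(\varepsilon,\varepsilon^*)>\eta}\frac{dm}{\varepsilon+\varepsilon^*}.$$

LEMMA 2. *Let $c_\eta=c-(P(v_--v_-^\eta),\,v_+-v_+^\eta)$, so that $c_0=c$, and let $\tilde c=(P(v_-/w),v_+)$. Then*

$$\langle c_\eta^2\rangle\le\tfrac12\chi_\eta S(w\varepsilon),\qquad\langle\tilde c^2\rangle\le\tfrac12\chi_0S(\min(w,1)\varepsilon).$$

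*Proof.* By (4), the Fourier coefficients of $c_\eta$ are the integrals of $\sqrt{ww^*}\,P(\xi+p,\xi)$ over the sets defining $\chi_\eta$. Those of $\tilde c$ are the integrals of $\sqrt{w^*/w}\,P(\xi+p,\xi)$ over $\Omega(p)$. On $\Omega(p)$,

$$\frac{ww^*}{w\varepsilon+w^*\varepsilon^*}=\frac1{\varepsilon+\varepsilon^*},\qquad\frac{w^*/w}{\varepsilon+w^*\varepsilon^*}\le\frac1{\varepsilon+\varepsilon^*}.$$

Apply the Cauchy–Schwarz inequality to each coefficient, and sum using (13) and Parseval's identity. ∎

The terms $\alpha_\pm$ are controlled at each point separately. Put $W^\circ=W-\frac23(W-W^2)$.

LEMMA 3. *Fix $t$ and a sign, and omit the sign from the notation. There are $u\in[0,1]$ and an absolutely continuous function $\phi$ on $[0,\infty)$, tending to zero at infinity, such that $\phi(0)=\alpha\le\sqrt u\,\|v\|$ and*

(a) $\phi(s)^2\le(Wv^s,v^s)$ *and* $\phi(s)^2\le(3-2u)(W^\circ v^s,v^s)$;

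(b) $\big(\int G\phi'\,ds\big)^2\le u\int G^2\omega\,ds$ *for every bounded measurable $G$.*

*Proof.* If $\alpha=0$, take $\phi=0$ and $u=0$. Otherwise let

$$\zeta=Wv/\alpha,\qquad u=\|\zeta\|^2,\qquad \phi(s)=(v^s,\zeta).$$

By (9), $\phi$ is absolutely continuous, and $-\int G\phi'\,ds=(G(\varepsilon)v,\zeta)$. This gives (b) and the bound on $\alpha$.

The first inequality in (a) is the Cauchy–Schwarz inequality for the form $W$. Since $W^\circ=W(1+2W)/3$, we also have

$$\alpha^2\phi(s)^2\le(W^\circ v^s,v^s)\,(3W(1+2W)^{-1}v,v).$$

The last factor is at most $(3-2u)\alpha^2$, because $3/(1+2y)\le3-2y$ on $[0,1]$. ∎

## OPTIMAL INFORMATION: A CRITERION

THEOREM 2. *Let $1\le q<2$. If $(2-q)(16+3\chi)\le1$, then $\kappa_q=1$. If $(2-q)\chi>8$, then $\kappa_q<1$. In particular, $\kappa_q=1$ for some $q<2$ if and only if $\chi<\infty$.*

*Proof.*

*Upper Bound*

Suppose $z\chi>4$, and choose $p$ at which the expression in (2) exceeds $4/z$. Divide $\Omega(p)$ into four parts according to the signs of $\xi_1$ and $\xi_1+p_1$. One part carries at least a quarter of the integral.

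It contains a compact set $E$ with $z\chi_E>1$, on which both coordinates are nonzero and $\lambda>1>\lambda^*$. These properties persist when $p$ is replaced by a nearby rational vector. Lemma 1, with $\delta$ small, gives $\Delta_q>0$.

*Lower Bound*

We prove that

$$(2-q)(10+\chi_0)\le1\quad\text{implies}\quad\kappa_q=1. \tag{14}$$

Put

$$Y_-^2=\int_0^1(s+\tfrac12)(Wv_-^s,v_-^s)\,ds,\qquad Y_+^2=\tfrac12\int_0^\infty(Wv_+^s,v_+^s)\,ds .$$

On $B$ we have $w\varepsilon-\frac12w(\varepsilon+\varepsilon^2)=\frac12\varepsilon$. Thus (12) and Lemma 2 give

$$\mathcal E\ge\langle Y_-^2+Y_+^2\rangle+\tfrac12S(\min(w,1)\varepsilon)\ge\langle R^2\rangle,\qquad R^2:=Y_-^2+Y_+^2+\tilde c^2/\chi_0 .$$

Let $G(s)=(1-s)(2+s)/2$, so that $-G'=s+\frac12$. By (9), $G^2\omega_-\le1+2s$ and $\omega_+\le1$. Integration by parts and Lemma 3 give

$$\begin{aligned}\alpha_-^2&=\int_0^1(s+\tfrac12)\phi_-^2\,ds-2\int_0^1G\phi_-\phi_-'\,ds\le Y_-^2+2\sqrt2\,Y_-,\\ \alpha_+^2&=-2\int_0^\infty\phi_+\phi_+'\,ds\le2\sqrt2\,Y_+ .\end{aligned} \tag{15}$$

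Also $v_--v_-/w=\int_0^1v_-^s\,ds$, so $|c-\tilde c|\le\sqrt2\,Y_-$. With $K=(10+\chi_0)^{1/2}$, it follows from (10), (11), and (15) that

$$1-\sigma\le KR,\qquad\rho\le\rho_R:=1+2KR+R^2 .$$

Assume $(2-q)K^2\le1$. We claim that $h(\rho)\le R^2$.

If $\sigma\le1$, concavity of $y^{q-1}$ gives

$$h(\sigma^2)=2\int_\sigma^1(y^{q-1}-y)\,dy\le(2-q)(1-\sigma)^2\le R^2.$$

If $\sigma>1$, then $h(\rho)\le h(\rho_R)$. For every $R\ge0$,

$$\rho_R^z\le(1+KR)^{2-q}\le1+R/K.$$

Hence the derivative of $h(\rho_R)$ in $R$, which is $(2K+2R)(1-\rho_R^{-z})$, is at most $2R$. This proves the claim, and (8) gives (14).

It remains to compare $\chi_0$ with $\chi$. Where $\varepsilon\ge1/3$ on $\Omega(p)$, we have $1/(\varepsilon+\varepsilon^*)\le3\lambda^*$. By (3), this region contributes at most $6$ to $\chi_0$.

Where $\varepsilon<1/3$ on $B$, we have $\lambda^{\theta-1}=1-(1-\theta)\log w\ge1/2$. Hence

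$$\frac{d\varepsilon}{d\log\lambda}=(1-\varepsilon)\lambda^{\theta-1}\ge\frac13,$$

and in this region

$$\varepsilon\ge\tfrac13\log\lambda\ge\tfrac13(1-1/\lambda). \tag{16}$$

Therefore $\chi_0\le6+3\chi$, which completes the proof. ∎

If $\partial B$ is flat near a point $\xi_0$, the integral in (2) diverges logarithmically for $p=2\xi_0$. This happens in every dimension for $\lambda=\|\xi\|_\infty^{-d-2\nu}$. On the line it always happens.

## OPTIMAL INFORMATION: THE ONE DIMENSIONAL CASE

THEOREM 3. *If $d=1$, then $\kappa_q<1$ for every $1\le q<2$, and*

$$\lim_{q\uparrow2}\,(2-q)\log(1-\kappa_q)=-\Big(8+\frac4\nu\Big).$$

*Proof.* The limit is equivalent to $z\log\Delta_q\to-4/\theta$.

*Upper Bound*

Let $\pm b$ be the endpoints of $B$. In Lemma 1 take $p=2b$ and $E=\{-b+by:\eta\le y\le1/2\}$. Since $dm=\nu\,dy$,

$$\chi_E=2\nu\int_\eta^{1/2}\frac{dy}{(1+y)^{1+2\nu}-(1-y)^{1+2\nu}}=\frac\theta2\log\frac1\eta+O(1),$$

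and $\max_Ea=O(1/\eta)$. Taking $\eta$ small gives $\Delta_q>0$ for every $q<2$.

Now fix $0<\delta<1/3$, and choose $\eta$ by $\frac12z\theta\log(1/\eta)=1+3\delta$. For small $z$, Lemma 1 bounds $\Delta_q$ below by a positive multiple of $\eta^2$, the multiple being independent of $z$. Hence $\liminf z\log\Delta_q\ge-4(1+3\delta)/\theta$.

*Lower Bound*

The first part of the argument holds in every dimension. Constants $C$ are independent of $Q$, $q$, and $\eta\in(0,1/2]$.

Since $Y_-\le\|v_-\|$, (15) gives $\alpha_\pm^2\le CY_\pm$. The $\alpha_\pm$ are bounded, so (10) gives $(\rho-1)^2\le C(Y_-+Y_+)$. By (9), $|c-c_\eta|\le2\eta$. Both $\langle Y_-^2+Y_+^2\rangle$ and $S(w\varepsilon)$ are at most $\mathcal E$. Thus Lemma 2 and (10) yield

$$\langle(\rho-1)^4\rangle\le C\mathcal E,\qquad\langle(\rho-1)^2\rangle\le(\sqrt{2\chi_\eta}+C)^2(\mathcal E+\eta^2).$$

By Taylor's formula,

$$h(\rho)=z(\rho-1)^2\int_0^1(1-y)(1+y(\rho-1))^{-1-z}\,dy .$$

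The integral is convex and decreasing in $\rho$. It equals $1/2$ at $\rho=1$ and is at most $2$ at $\rho=0$. Hence $h(\rho)\le\frac z2(\rho-1)^2+\frac{3z}2|\rho-1|^3$. Estimating the third moment by the Cauchy–Schwarz inequality, we get

$$\langle h(\rho)\rangle\le z(\sqrt{\chi_\eta}+C)^2(\mathcal E+\eta^2).$$

By (8),

$$z(\sqrt{\chi_\eta}+C)^2\le1\quad\text{implies}\quad\Delta_q\le\eta^2. \tag{17}$$

We next estimate $\chi_\eta$. On each side of $\partial B$, the image of $m$ under $\varepsilon$ has density $\theta+O(s)$ near zero. Fix a small $s_0>0$. Pairs with $\max(\varepsilon,\varepsilon^*)>s_0$ contribute $O(1)$, since $m(B)<\infty$. So do pairs with $\min(\varepsilon,\varepsilon^*)\le\eta$, since they have measure $O(\eta)$ and the integrand is at most $1/\eta$. For the remaining pairs use

$$\frac1{\varepsilon+\varepsilon^*}\le\frac1{4\varepsilon}+\frac1{4\varepsilon^*}.$$

This gives, in every dimension,

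$$\chi_\eta\le\theta\log(1/\eta)+O(1). \tag{18}$$

Let $d=1$. For the remaining pairs, the sign of $p$ determines the endpoint of $B$ near which $\xi+p$ lies. Then $\xi$ is confined to a short interval, so it too can be near only one endpoint. Each endpoint carries half of the density, and therefore $\chi_\eta\le\frac\theta2\log(1/\eta)+O(1)$.

Choose $\eta$ by $\frac12z\theta\log(1/\eta)=1-\delta$. Then (17) applies for small $z$, and $\limsup z\log\Delta_q\le-4(1-\delta)/\theta$. Let $\delta\to0$ in both bounds. ∎

COROLLARY 1. *In every dimension, and for $1\le q\le2$, the first $n$ Karhunen–Loève coefficients give an $L_q$ error asymptotic to $\gamma_qe_n(2)$. They are asymptotically optimal if and only if $\kappa_q=1$.*

*Proof.* The case $q=2$ is immediate, so let $q<2$. Let $s_n(t)$ be the standard deviation of the Karhunen–Loève remainder, divided by $e_n(2)$. Then $\|s_n\|_q\le\|s_n\|_2=1$.

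For $q<q'<2$, write $1/q'=y/q+(1-y)/2$. Hölder's inequality gives $\|s_n\|_{q'}\le\|s_n\|_q^y$, so

$$\liminf_n\|s_n\|_q\ge\kappa_{q'}^{1/y}.$$

By (17) and (18), $1-\kappa_{q'}$ is exponentially small in $1/(2-q')$, whereas $y$ has order $2-q'$. Let $q'\uparrow2$. ∎

## OPTIMAL INFORMATION: THE HIGHER DIMENSIONAL CASE

THEOREM 4. *Let $d\ge2$ and let $X$ be isotropic. Then $\kappa_q=1$ for $q\ge2-1/18$. If $\nu\le\max(1/2,\sqrt d/4)$, then $\kappa_q=1$ for every $q\ge1$.*

*Proof.* Rescale the frequency variable so that $B$ is the unit ball and $dm=n_0\,d\xi/|B|$. Write $x=|\xi|^2$, $y=|\xi+p|^2$, and $\beta=\nu+d/2$.

*The Lindhard Integral*

We claim that, for $0<a_1\le a_2$,

$$2\int_{x<1<y}\frac{dm}{a_1(1-x)+a_2(y-1)}\le\frac\nu{\sqrt{a_1a_2}}. \tag{19}$$

We may assume $p\ne0$. Put $s=(1-x)/(y-x)$. The integrand is $F(s)/(y-x)$, where $F(s)=1/(a_1s+a_2(1-s))$ is nondecreasing. A level set of $s$ is the part with $y>x$ of the sphere

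$$|\xi+sp|^2=r_s^2:=1-s(1-s)|p|^2 .$$

On it, $|\nabla s|=2r_s/(y-x)$. Let $\pi_s$ be the fraction of this sphere on which $y>x$. By the coarea formula, the left side of (19) is

$$2\nu\int_{0<s<1,\ r_s^2>0}F(s)\,\pi_s\,r_s^{d-2}\,ds .$$

Since $y-x=2p\cdot(\xi+sp)+(1-2s)|p|^2$, we have $\pi_s+\pi_{1-s}=1$, and $\pi_s\ge1/2$ for $s\le1/2$. Also $r_s=r_{1-s}\le1$. Pairing $s$ with $1-s$, and using $d\ge2$, we bound the last expression by

$$\nu\int_0^1F\,ds\le\nu\Big(\int_0^1F^2\,ds\Big)^{1/2}=\frac\nu{\sqrt{a_1a_2}}.$$

This proves (19).

On $\Omega(p)$ we have $\varepsilon^*=y^\beta-1\ge\beta(y-1)$. Where $\varepsilon<1/3$, (16) gives $\varepsilon\ge\beta(1-x)/3$. The other region contributes at most $6$, as before. Thus $\chi_0\le6+\sqrt3\,\theta<8$, and (14) proves the first assertion.

Now suppose $\nu\le\max(1/2,\sqrt d/4)$. Then $\theta\le1/3$ and $\theta\sqrt d\le1/2$. Since $\log M=2\beta/d\le3/2$, and $1-e^{-s}\ge s/2$ on $[0,3/2]$, concavity gives on $B$

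$$\varepsilon=1-M^{-(1-|\xi|^d)}\ge(1-1/M)(1-|\xi|^d)\ge\frac\beta d(1-x).$$

By (19), $\chi_0\le\theta\sqrt d\le1/2$. Also $\|v_-\|^2\le(e^{3/2}-1)/3<7/6$.

By monotonicity it suffices to treat $q=1$, where $h(\rho)=(\sigma-1)^2$. Put $Z_\pm^2=\int(W^\circ v_\pm^s,v_\pm^s)\,ds$. By (12), (13), and Lemma 2,

$$\mathcal E=\langle Z_-^2+Z_+^2\rangle+\tfrac23S(w\varepsilon)\ge\langle R^2\rangle,\qquad R^2:=Z_-^2+Z_+^2+\tfrac83c^2 .$$

We show that $|\sigma-1|\le R$ at every point. By (8), this proves $\kappa_1=1$.

*Upper Bound for $\sigma$*

Apply Lemma 3 with the sign $-$, and put $I=\int_0^1\phi^2\,ds\le(3-2u)Z_-^2$. By (9),

$$\alpha_-^2=I-2\int_0^1(1-s)\phi\phi'\,ds\le I+2\sqrt{uI/3}.$$

Solving for $\sqrt I$ gives

$$\alpha_-^2\le Z_-\sqrt{3-2u}\,\Big(\sqrt{\alpha_-^2+u/3}+\sqrt{u/3}\Big).$$

Now $u(3-2u)/3\le3/8$. Since $\alpha_-^2\le7u/6$, we also have

$$(3-2u)(\alpha_-^2+u/3)\le\alpha_-^2+\tfrac{10}3u-3u^2\le\alpha_-^2+\tfrac{25}{27}.$$

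With $b_1=\sqrt{25/27}$ and $b_2=\sqrt{3/8}$, it follows that

$$\alpha_-^2\le Z_-\Big(\sqrt{\alpha_-^2+b_1^2}+b_2\Big). \tag{20}$$

This implies $\alpha_-^2\le Z_-^2+(b_1+b_2)Z_-$. That is clear if $Z_-=0$. Otherwise, if $U=\alpha_-^2/Z_-$ exceeded $Z_-+b_1+b_2$, we would have

$$(U-b_2)^2>UZ_-+U(b_1-b_2)+b_2^2\ge\alpha_-^2+b_1^2,$$

contrary to (20).

Since $b_1+b_2<1.575<2\sqrt{5/8}$, (10) and the Cauchy–Schwarz inequality give

$$\sigma^2\le1+Z_-^2+2\big(\sqrt{5/8}\,Z_-+|c|\big)\le(1+R)^2 .$$

*Lower Bound for $\sigma$*

Suppose $\sigma=1-\delta$ with $0<\delta\le1$. By (11), $1-\alpha_+^2+c\le\sigma(1-\alpha_+^2/2)$, so

$$\delta\le\tfrac12(1+\delta)\alpha_+^2+|c|. \tag{21}$$

Apply Lemma 3 with the sign $+$ and $G(s)=(1+s)^{-1/(2\delta)}$. By (9),

$$\alpha_+=-\int G'\phi\,ds-\int G\phi'\,ds\le\frac{\sqrt{3-2u}\ Z_+}{2\sqrt{\delta(1+\delta)}}+\sqrt{\frac{u\theta\delta}{1+\theta\delta}}.$$

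Since $(3-2u)+2u=3$, the Cauchy–Schwarz inequality gives

$$\alpha_+^2\le\frac{3Z_+^2}{4\delta(1+\delta)}+\frac{3\theta\delta}{2(1+\theta\delta)}.$$

Moreover, $\theta(1+\delta)/(1+\theta\delta)\le1/2$ and $|c|\le c^2/\delta+\delta/4$. Substitution in (21) yields

$$\delta\le\frac3{8\delta}\Big(Z_+^2+\frac83c^2\Big)+\frac58\delta .$$

Hence $\delta\le R$, and the proof is complete. ∎

For example, Lévy's Brownian motion on a planar domain $D$ as above, normalized by $EX(t)^2=|t|$, satisfies

$$e_n(q)\sim\tfrac12\gamma_q(\pi n)^{-1/4}\qquad\text{for every }1\le q<\infty.$$

For Brownian motion on $[0,1]$, the corresponding formula $e_n(q)\sim\gamma_q/(\pi\sqrt n)$ holds if and only if $q\ge2$.

Two questions remain open. We have not computed $\kappa_q$ on the line for a fixed $q<2$. We also do not know whether the restriction on $\nu$ in the second part of Theorem 4 is needed.
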